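# A Short Proof of the Convergence Theorem for Federated Averaging with Good and Bad Clients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FedSRC convergence theorem bounds the error of federated averaging under biased client selection by an $O(1/T)$ term plus a bias term. It assumes smooth, strongly convex local objectives, unbiased stochastic gradients with bounded second moment, and selection skews with $0<\bar\rho_g\le\bar\rho_b$. We give a short, self-contained proof that follows one randomly chosen participant instead of the averaged model. The proof covers any number of local steps and the step sizes $1/(\mu(t+\gamma))$ with $\gamma\ge L/\mu$. It yields the original bound with smaller constants and with two terms removed.

## 1 INTRODUCTION

**Background.** Cho et al. (2022) introduced the selection skew to analyze federated averaging with biased client selection. The analysis of FedSRC (Talukder et al., 2025) extends their theorem to a population of good and bad clients, and adapts their proof. These are the only two proofs of a bound of this form that we know. They use the virtual averaged model, as do Stich (2019) and Li et al. (2020). Analyses that treat a whole round as one step, such as Karimireddy et al. (2020) and Wang et al. (2026), assume uniform sampling and local step sizes $O(1/(\tau L))$ for $\tau$ local steps, so they do not cover this theorem.

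**Approach.** The averaged model moves along gradients evaluated at other points, and much of the existing proof is spent correcting for this. A single participant runs ordinary stochastic gradient descent (SGD), and averaging cannot increase the participants' mean squared distance to the optimum. We therefore apply the usual SGD argument to a random participant. The only additional work is to compare its model with the one it received at the start of the round.

**The statement proved.** Our target is Theorem 1 of the FedSRC analysis, in the form derived at the end of its Appendix A.2. We worked from that appendix. The assumptions and definitions below are reconstructed from their use there and from Cho et al. (2022).

## 2 PROBLEM FORMULATION

There are finitely many clients, divided into a good set $\mathcal G$ and a bad set $\mathcal B$. Client $k$ has a differentiable objective $F_k:\mathbb R^d\to\mathbb R$ with minimum $F_k^*$. The global objective is $F=F_g=\sum_{k\in\mathcal G}p_kF_k$, where the weights $p_k\ge0$ sum to one. Its minimizer is $w^*$, and $F^*=F(w^*)$.

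**Algorithm.** Training starts from a fixed $\bar w^{(1)}$ and proceeds in rounds of $\tau$ steps. At the first step $s$ of a round, a strategy $\pi$ selects $m=p+q$ clients, of which $p$ are good and $q$ are bad. Given the past, the selection is distributed as $S(\pi,\bar w^{(s)})$. It is denoted $S^{(t)}$ at every step $t$ of the round.

Each selected client starts from $w_k^{(s)}=\bar w^{(s)}$. Within the round it sets $w_k^{(t+1)}=w_k^{(t)}-\eta_tg_k^{(t)}$, where $g_k^{(t)}$ is a stochastic gradient. For every $t$, including the last step of a round,

$$\bar w^{(t+1)}=\frac1m\sum_{k\in S^{(t)}}\big(w_k^{(t)}-\eta_tg_k^{(t)}\big).$$

**Assumption 1.** Each $F_k$ is $L$-smooth: $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$.

**Assumption 2.** Each $F_k$ is $\mu$-strongly convex: $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac \mu2\|v-w\|^2$, with $\mu>0$.

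**Assumption 3.** Given the past and $S^{(t)}$, each $g_k^{(t)}$ has mean $\nabla F_k(w_k^{(t)})$ and variance at most $\sigma^2$.

**Assumption 4.** For all $t$, $\ \mathbb E\big[\frac1m\sum_{k\in S^{(t)}}\|g_k^{(t)}\|^2\big]\le G^2$.

Assumption 4 follows from the usual bound of $G^2$ for each client. We need it only along the iterates, which matters because a strongly convex function has unbounded gradient on $\mathbb R^d$.

**Definition 1 (Local-global objective gap).** $\Gamma_g=F^*-\sum_{k\in\mathcal G}p_kF_k^*\ge0$.

**Definition 2 (Selection skew).** Wherever the denominator is positive, let

$$\rho_g(S(\pi,w),w')=\frac{\mathbb E\big[\frac1p\sum_{k\in S(\pi,w)\cap\mathcal G}(F_k(w')-F_k^*)\big]}{F(w')-F^*+\Gamma_g}.$$

Set $\bar\rho_g=\inf_{w,w'}\rho_g(S(\pi,w),w')$ and $\tilde\rho_g=\sup_w\rho_g(S(\pi,w),w^*)$. Define $\rho_b,\bar\rho_b,\tilde\rho_b$ in the same way, with $q$ and $\mathcal B$ in the numerator.

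If $\Gamma_g=0$, finite skew at $w^*$ is understood to mean that the numerators vanish there, and any finite $\tilde\rho_g\ge\bar\rho_g$ and $\tilde\rho_b\ge\bar\rho_b$ may be used. If $q=0$, take $\bar\rho_b=\tilde\rho_b=\bar\rho_g$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $0<\bar\rho_g\le\bar\rho_b$. Let $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma\ge L/\mu$. Then for all $\tau\ge1$ and $T\ge1$,*

$$
\begin{aligned}
\mathbb E[F(\bar w^{(T)})]-F^*\le{}&\frac1{T+\gamma}\left[\frac{4L(32\tau^2G^2+\sigma^2/m)}{3\mu^2\bar\rho_g}+\frac{8L^2\Gamma_g}{\mu^2}\frac{\bar\rho_b}{\bar\rho_g}+\frac{L(\gamma+1)\|\bar w^{(1)}-w^*\|^2}{2}\right]\\
&+\frac{8L\Gamma_g}{3\mu}\left(\frac{p\tilde\rho_g+q\tilde\rho_b}{m\bar\rho_g}-1\right).
\end{aligned}\tag{1}
$$

*More precisely, with $\rho=\bar\rho_g$ and $\delta=\big(\frac{p\tilde\rho_g+q\tilde\rho_b}{m}-\rho\big)\Gamma_g\ge0$,*

$$
\mathbb E[F(\bar w^{(T)})]-F^*\le\frac{1}{T+\gamma}\max\left\{\frac{9L\tau^2G^2}{\mu^2\rho},\ \frac{L(\gamma+1)\|\bar w^{(1)}-w^*\|^2}{2}\right\}+\frac{2L\delta}{\mu(2+\rho)}.\tag{2}
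$$

Inequality (1) is the FedSRC bound. The original proof requires $\eta_t<1/(4L)$, which implies our condition on $\gamma$. The last term of (1) equals $8L\delta/(3\mu\rho)$. Since $9\le\frac{128}3$ and $\frac2{2+\rho}\le\frac8{3\rho}$, inequality (2) implies (1).

## 3 THEORETICAL ANALYSIS

The argument is modeled on the last-iterate analysis of SGD by Nemirovski et al. (2009) and Rakhlin et al. (2012), which is the source of step (4) and of the closing induction. Comparing each iterate with the start of its cycle is a device from incremental methods (Nedić and Bertsekas, 2001), used in federated learning by Karimireddy et al. (2020). Two lemmas prepare this comparison.

In each round, let $k$ be a uniformly random member of the selected set, drawn independently of the training. This index stays fixed during the round, and all expectations include it. Assumptions 3 and 4 and Jensen's inequality give, for every $t$,

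$$\mathbb E\|\nabla F_k(w_k^{(t)})\|^2\le\mathbb E\|g_k^{(t)}\|^2\le G^2.\tag{3}$$

Assumption 4 also makes the iterates square integrable, so the expectations below are finite.

### 3.1 PRELIMINARY LEMMAS

Both lemmas are stated under the hypotheses of Theorem 1.

**Lemma 1.** *For fixed $w$ and a uniformly random member $k$ of $S(\pi,w)$,*

$$\mathbb E[F_k(w)-F_k(w^*)]\ge\frac{\rho\mu}2\|w-w^*\|^2-\delta.$$

*Consequently $\rho\le L/\mu\le\gamma$.*

*Proof.* Definition 2 and $\bar\rho_b\ge\rho$ give

$$\mathbb E[F_k(w)-F_k^*]\ge\rho\,(F(w)-F^*+\Gamma_g),\qquad \mathbb E[F_k(w^*)-F_k^*]\le\rho\Gamma_g+\delta.$$

Subtract, and use $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$, to get the stated inequality. By smoothness, its left side is at most $\frac L2\|w-w^*\|^2+\max_j\|\nabla F_j(w^*)\|\,\|w-w^*\|$. Letting $\|w\|\to\infty$ gives $\rho\mu\le L$. $\square$

The next lemma adds together two familiar estimates of a distance: the sum of the step lengths (Stich, 2019), and the gradient bound that comes from strong convexity (as in Rakhlin et al., 2012).

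**Lemma 2.** *Let step $t$ belong to the round that starts at $s$, and put $u=w_k^{(t)}$ and $y=\bar w^{(s)}=w_k^{(s)}$. Then*

$$r:=\big(\mathbb E\|u-y\|^2\big)^{1/2}\le3(\tau-1)\eta_tG.$$

*Proof.* The step sizes decrease, so $\|u-y\|\le\eta_s\sum_{i=s}^{t-1}\|g_k^{(i)}\|$. Strong convexity gives $\mu\|u-y\|\le\|\nabla F_k(u)-\nabla F_k(y)\|$. Since $1/\eta_t=1/\eta_s+(t-s)\mu$,

$$\frac{\|u-y\|}{\eta_t}\le\sum_{i=s}^{t-1}\Big(\|g_k^{(i)}\|+\|\nabla F_k(u)\|+\|\nabla F_k(y)\|\Big).$$

The right side has at most $3(\tau-1)$ terms, each with root mean square at most $G$ by (3). Minkowski's inequality finishes the proof. $\square$

### 3.2 PROOF OF THEOREM 1

Let

$$\Delta_t=\mathbb E\|w_k^{(t)}-w^*\|^2=\mathbb E\Big[\frac1m\sum_{j\in S^{(t)}}\|w_j^{(t)}-w^*\|^2\Big].$$

Fix $t$, and take $u,y,r$ as in Lemma 2. We have $\Delta_{t+1}\le\mathbb E\|u-\eta_tg_k^{(t)}-w^*\|^2$. Inside a round this is an equality, and at the end of a round it is Jensen's inequality for the server's average. Expanding the square and using unbiasedness, (3) and strong convexity,

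$$
\begin{aligned}
\Delta_{t+1}&\le\Delta_t-2\eta_t\,\mathbb E\langle\nabla F_k(u),u-w^*\rangle+\eta_t^2G^2\\
&\le(1-\eta_t\mu)\Delta_t-2\eta_t\,\mathbb E[F_k(u)-F_k(w^*)]+\eta_t^2G^2.
\end{aligned}\tag{4}
$$

We split the loss difference at $y$. Convexity, the Cauchy–Schwarz inequality and (3) give

$$\mathbb E[F_k(u)-F_k(y)]\ge\mathbb E\langle\nabla F_k(y),u-y\rangle\ge-Gr.$$

The model $y$ is determined before the clients are selected, so Lemma 1 applies conditionally on $y$. Together with $\|u-w^*\|^2\le2\|y-w^*\|^2+2\|u-y\|^2$, it gives

$$\mathbb E[F_k(y)-F_k(w^*)]\ge\frac{\rho\mu}2\,\mathbb E\|y-w^*\|^2-\delta\ge\frac{\rho\mu}2\Big(\frac{\Delta_t}2-r^2\Big)-\delta.$$

Substituting both bounds into (4),

$$\Delta_{t+1}\le\Big(1-\eta_t\mu\big(1+\tfrac\rho2\big)\Big)\Delta_t+2\eta_t\delta+\big[\eta_t^2G^2+2\eta_tGr+\eta_t\mu\rho\,r^2\big].\tag{5}$$

Here $\eta_t\mu\rho=\rho/(t+\gamma)\le1$ by Lemma 1. The bracket is therefore at most $(\eta_tG+r)^2$, which is at most $9\tau^2\eta_t^2G^2$ by Lemma 2. Put

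$$b=\frac\rho2,\qquad x_t=\Delta_t-\frac{2\delta}{\mu(1+b)},\qquad\psi=\max\Big\{\frac{9\tau^2G^2}{\mu^2b},\ (\gamma+1)\|\bar w^{(1)}-w^*\|^2\Big\}.$$

Then $\delta\ge0$ and (5) give

$$x_1\le\frac\psi{1+\gamma},\qquad x_{t+1}\le\Big(1-\frac{1+b}{t+\gamma}\Big)x_t+\frac{b\psi}{(t+\gamma)^2}.\tag{6}$$

Hence $x_T\le\psi/(T+\gamma)$ by Lemma 3 below. Smoothness of $F$, the identity $\nabla F(w^*)=0$ and Jensen's inequality now yield

$$\mathbb E[F(\bar w^{(T)})]-F^*\le\frac L2\,\mathbb E\|\bar w^{(T)}-w^*\|^2\le\frac L2\Delta_T\le\frac{L\psi}{2(T+\gamma)}+\frac{L\delta}{\mu(1+b)}.$$

This is (2), and (1) follows. $\square$

**Lemma 3.** *If $0<b\le\gamma$, $\psi\ge0$ and the real sequence $(x_t)$ satisfies (6), then $x_t\le\psi/(t+\gamma)$ for all $t\ge1$.*

*Proof.* The case $t=1$ is given. Put $n=t+\gamma\ge1+b$. If $x_t\le\psi/n$, then

$$x_{t+1}\le\Big(1-\frac{1+b}n\Big)\frac\psi n+\frac{b\psi}{n^2}=\frac{(n-1)\psi}{n^2}\le\frac\psi{n+1}.\qquad\square$$

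## 4 COMPARISON WITH EXISTING ANALYSES

**Steps removed.** The FedSRC proof estimates seven intermediate quantities $A_1,\dots,A_7$. It separates the gradient noise, converts squared gradients into loss gaps three times, and then cancels those gaps against the descent term. None of this is needed above, where the single expansion (4) is followed by two one-line estimates. This is why the terms in $\sigma^2/m$ and $L^2\Gamma_g$ are absent from (2). The variance bound in Assumption 3 is never used.

**Long rounds.** The original drift lemma uses $\eta_s\le2\eta_t$ within a round, which fails in the first round if $\tau>\gamma+2$. Li et al. (2020) secure this condition by taking $\gamma\ge\tau$. Lemma 2 needs no relation between $\gamma$ and $\tau$.

**Dependence on the selection.** The derivation of (14) in the FedSRC appendix evaluates the skew at $\bar w^{(t)}$. In the middle of a round this point depends on the selected clients, whereas Definition 2 averages over the selection at a fixed point.

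With the skew defined by an expectation, as in Cho et al. (2022), that step can fail. Take two equally weighted good clients with $F_\pm(w)=\frac12(w\mp1)^2$, and select one uniformly, so that $\rho_g\equiv1$. With exact gradients, $\bar w^{(1)}=0$ and $\tau\ge2$, the selected client's loss at $\bar w^{(2)}=\pm\eta_1$ is $\frac12(1-\eta_1)^2$. The skew formula would give the larger value $F(\bar w^{(2)})=\frac12(1+\eta_1^2)$. Our proof evaluates the skew only at $y$ and $w^*$, both of which are fixed before the selection.

**No bad clients.** Take $q=0$ and $\gamma=4L/\mu-1$, and shift time to start at zero. Then (2) also implies the decaying-step-size theorem of Cho et al. (2022), which is Theorem 3.1 in their arXiv version.
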